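# A Short Proof of Quantitative Universal Approximation for Noisy Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the approximation theorem of Gonon, Jacquier and Mordarski for quantum neural networks (QNNs) under depolarising noise and readout error. The measured output is the expectation of one diagonal observable. For random parameters it is an average of independent variables, and a single bias–variance identity gives the theorem with a sharper bound. Fourier inversion is the only result quoted, and the noiseless theorem is obtained as a special case. We also recover the fidelity bound for arbitrary channels and treat readout error on the control qubits.

**Contents.** 1. Introduction. 2. Noisy quantum neural networks. 3. Noisy quantitative universal approximation. 4. Conclusion and outlook.

## 1. Introduction

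An approximation theorem for quantum circuits applies to a physical device only if it accounts for the noise of that device. Noise models vary from one machine to the next, so it helps to have a proof that shows exactly where the noise enters.

Classically, a function with integrable Fourier transform can be approximated by $n$ cosines at the rate $n^{-1/2}$. This goes back to Jones [9] and Barron [1], and follows from the sampling argument of Maurey [10]. Gonon and Jacquier [5] built a circuit on $\lceil\log_2(4n)\rceil$ qubits that outputs such a sum, and proved the same rate for it. A recurrent version appears in [7]. Gonon, Jacquier and Mordarski [6] then added noise.

The proof in [6], the only one we know of, has three stages. It imports the noiseless bound from [5]. It then computes the depolarised outcome probabilities and derives a second bound from the first. Finally, it estimates the effect of misread bits and derives a third bound from the second. This suggests a question:

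*Can the error of the noisy network be computed in one step?*

**Contributions.**

1. *A direct proof of the main theorem of [6]* (Lemma 3.1 and Theorem 3.2). We evaluate one observable and compute one mean and one variance. This gives [6, Theorem 3.19, Proposition 3.24, Corollary 3.25] and [5, Theorem II.4] together. It also shows that the approximation error and the noise error add in squares.
2. *The companion results* (Corollary 3.4 and Theorem 3.5). Noise cancellation, noise-aware parameters and the bound for general channels each take a few more lines.
3. *Readout error on all qubits* (Proposition 3.6). The same proof covers flips of the control qubits, which [6] neglects when $n$ is not a power of two.

**Scope and limitations.** The ingredients are known. Sampling frequencies from $|\widehat f|$, with the phase of $\widehat f$ placed inside the cosine, is the Maurey–Jones–Barron method. The noiseless cosine formula is due to [5], the product form (2.1) of the state appears in [7], and the affine relation between noisy and noiseless outputs is due to [6]. Moving bit flips into the observable is the viewpoint of Funcke et al. [4]. The affine effect of depolarisation on expectations underlies mitigation schemes such as [11]. Our contribution is to apply the sampling argument to the measured output itself, which makes the intermediate estimates unnecessary. We do not revisit the option-pricing examples or the experiments of [6].

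**Outline.** Section 2 contains the definitions. Sections 3.1 and 3.2 contain the whole proof of the main theorem. Sections 3.3–3.5 give the further results, and Section 4 concludes.

**Main result at a glance.** Let $\alpha$ be the fidelity factor of the depolarising noise, $p$ the readout error and $N$ the dimension of the state space. Set

$$
\bar\alpha:=(1-2p)^2\alpha,\qquad c:=R(1-\alpha)\Big(1-\frac{4n}{N}\Big). \tag{1.1}
$$

Every $f\in\mathcal F_R$ admits parameters $\theta$ for which the measured output satisfies

$$
\big\|f-\overline f^R_{n,\theta}\big\|_{L^2(\mu)}^2\le
\underbrace{\frac{\bar\alpha^2\,L^1[\widehat f]^2}{n}}_{\text{variance}}
+\underbrace{\big\|(1-\bar\alpha)f-c\big\|_{L^2(\mu)}^2}_{\text{squared bias}} .
$$

The variance yields the approximation term of [6]. The bias yields its systematic, offset and readout terms.

## 2. Noisy quantum neural networks

### 2.1. Notations and background

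Fix a probability measure $\mu$ on $\mathbb R^d$ and write $\|\cdot\|$ for the norm of $L^2(\mu)$. For an integrable function $f$, let

$$
\widehat f(\xi):=\int_{\mathbb R^d}e^{-2\pi i x\cdot\xi}f(x)\,dx,
\qquad
L:=L^1[\widehat f]:=\int_{\mathbb R^d}|\widehat f(\xi)|\,d\xi .
$$

For $R>0$, the class $\mathcal F_R$ consists of the continuous integrable functions $f:\mathbb R^d\to\mathbb R$ with $L\le R$. For these, Fourier inversion [2, Theorem 8.26] states that

$$
f(x)=\int_{\mathbb R^d}e^{2\pi i x\cdot\xi}\,\widehat f(\xi)\,d\xi\qquad\text{for every }x\in\mathbb R^d .
$$

In particular, $|f|\le L\le R$.

We use the circuit of [5, 6]. Given $n\in\mathbb N$, it has $\mathfrak n:=\lceil\log_2(4n)\rceil$ qubits, and $N:=2^{\mathfrak n}$. We write the basis vector $|4k+2u+v\rangle$ as $|k\rangle\otimes|u\rangle\otimes|v\rangle$, with control value $0\le k<N/4$ and target bits $u,v\in\{0,1\}$. The parameters are

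$$
\theta=(a_k,b_k,\gamma_k)_{0\le k<n}\in\Theta:=(\mathbb R^d\times\mathbb R\times[0,2\pi])^n,
$$

and the input $x$ enters through the angles $\varphi_k=\varphi_k(x):=b_k+a_k\cdot x$.

Let $X,Y,Z$ be the Pauli matrices. The first gate $V$ is any unitary sending $|0\rangle$ to $n^{-1/2}\sum_{k<n}|4k\rangle$. The second gate $U=U(\theta,x)$ applies $e^{i\varphi_kX/2}\otimes e^{-i\gamma_kY/2}$ to the targets if the control value is $k<n$, and the identity otherwise. (The two factors are written $H\,\mathrm R_z(-\varphi_k)H$ and $\mathrm R_y(\gamma_k)$ in the gate notation of [5].) The noiseless final state is therefore

$$
|\psi\rangle:=UV|0\rangle=\frac1{\sqrt n}\sum_{k<n}|k\rangle\otimes
\begin{pmatrix}\cos(\varphi_k/2)\\ i\sin(\varphi_k/2)\end{pmatrix}\otimes
\begin{pmatrix}\cos(\gamma_k/2)\\ \sin(\gamma_k/2)\end{pmatrix}. \tag{2.1}
$$

### 2.2. Noisy quantum circuit

As in [6], each gate is followed by a completely positive trace-preserving (CPTP) map, so that the final state is

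$$
\widetilde\rho:=\Psi_U\Big(U\,\Psi_V\big(V|0\rangle\langle0|V^\dagger\big)\,U^\dagger\Big).
$$

The noise is *depolarising* if both maps have the form $\rho\mapsto(1-\lambda)\rho+\lambda I/N$, with parameters $\lambda_V$ and $\lambda_U$ such that $\alpha:=(1-\lambda_V)(1-\lambda_U)\in[0,1]$.

The state is measured in the computational basis. Each target bit is then flipped independently with probability $p\in[0,1]$, which is the readout model of [6, Definition 3.23]. Let $\overline{\mathbb P}_m$ be the probability that the recorded outcome lies in $\{4k+m:k<n\}$. The output of the network is

$$
\overline f^R_{n,\theta}(x):=R\big[1-2(\overline{\mathbb P}_1+\overline{\mathbb P}_2)\big]. \tag{2.2}
$$

We denote it by $\widetilde f^R_{n,\theta}$ when $p=0$, and by $f^R_{n,\theta}$ when, in addition, both channels are the identity.

## 3. Noisy quantitative universal approximation

### 3.1. Noisy output

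Let $S:=\sum_{k<n}|k\rangle\langle k|$, acting on the control register, and define the diagonal observable

$$
O_p:=(1-2p)^2\,S\otimes Z\otimes Z+(I-S)\otimes I\otimes I .
$$

**Lemma 3.1.** *For any channels, $\overline f^R_{n,\theta}(x)=R\operatorname{Tr}[O_p\widetilde\rho]$. Under depolarising noise, with $\bar\alpha$ and $c$ as in (1.1),*

$$
\overline f^R_{n,\theta}(x)=c+\frac{\bar\alpha R}{n}\sum_{k<n}\cos\gamma_k\,\cos\varphi_k(x). \tag{3.1}
$$

*Proof.* Give a recorded outcome $(k,u,v)$ the score $(-1)^{u+v}$ if $k<n$, and $1$ otherwise. By (2.2), the output is $R$ times the mean score. Readout multiplies $(-1)^u$ and $(-1)^v$ by independent signs of mean $1-2p$. Hence the mean score, given the true outcome, is the corresponding diagonal entry of $O_p$. This proves the first claim.

A depolarising channel multiplies $\rho-I/N$ by $1-\lambda$, and conjugation by $U$ fixes $I/N$. Thus $\widetilde\rho=\alpha|\psi\rangle\langle\psi|+(1-\alpha)I/N$. From (2.1), $\cos^2(t/2)-\sin^2(t/2)=\cos t$ and $\operatorname{Tr}Z=0$, we get

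$$
\langle\psi|O_p|\psi\rangle=\frac{(1-2p)^2}{n}\sum_{k<n}\cos\varphi_k\cos\gamma_k,
\qquad
\operatorname{Tr}O_p=N-4n ,
$$

and (3.1) follows. ∎

### 3.2. Depolarising noise with readout error

**Theorem 3.2** (Universal approximation with depolarising noise and readout error). *Let $R>0$, $f\in\mathcal F_R$ and $n\in\mathbb N$. For any depolarising noise and any $p\in[0,1]$, there is $\theta\in\Theta$ with*

$$
\big\|f-\overline f^R_{n,\theta}\big\|^2\le\frac{\bar\alpha^2L^2}{n}+\big\|(1-\bar\alpha)f-c\big\|^2 . \tag{3.2}
$$

*Consequently,*

$$
\begin{aligned}
\big\|f-\overline f^R_{n,\theta}\big\|
&\le\frac{\bar\alpha L}{\sqrt n}+(1-\bar\alpha)\|f\|+c\\
&\le\frac{\alpha L}{\sqrt n}+(1-\alpha)\|f\|+R(1-\alpha)\Big(1-\frac{4n}{2^{\mathfrak n}}\Big)+4Rp .
\end{aligned} \tag{3.3}
$$

*Proof.* Draw $\xi_0,\dots,\xi_{n-1}$ independently with density $|\widehat f|/L$ (if $L=0$, take $\xi_k=0$). With the convention $\arg0=0$, set

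$$
a_k:=2\pi\xi_k,\qquad b_k:=\arg\widehat f(\xi_k),\qquad\gamma_k:=\arccos(L/R).
$$

The real part of the inversion formula says that $\mathbb E[L\cos\varphi_k(x)]=f(x)$. So, by (3.1), $\overline f^R_{n,\theta}(x)-c$ is the average of the $n$ independent variables $\bar\alpha L\cos\varphi_k(x)$. Each has mean $\bar\alpha f(x)$ and variance at most $\bar\alpha^2L^2$. Therefore

$$
\mathbb E\big|f(x)-\overline f^R_{n,\theta}(x)\big|^2
=\operatorname{Var}\big[\overline f^R_{n,\theta}(x)\big]+\big|(1-\bar\alpha)f(x)-c\big|^2
\le\frac{\bar\alpha^2L^2}{n}+\big|(1-\bar\alpha)f(x)-c\big|^2 .
$$

Integrating against $\mu$ and using Tonelli's theorem shows that (3.2) holds in expectation. It therefore holds for some $\theta$.

The first line of (3.3) follows from $\sqrt{s^2+t^2}\le s+t$ for $s,t\ge0$ and the triangle inequality. The second follows from $0\le\alpha-\bar\alpha=4p(1-p)\alpha\le4p$ and $\|f\|\le R$. ∎

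**Remark 3.3** (Comparison with the original proof). The second line of (3.3) is the main result of [6], stated there as Proposition 3.24. The first line is its refinement, [6, Corollary 3.25], and the case $p=0$ is [6, Theorem 3.19]. The bound given by (3.2) is strictly smaller than both lines whenever $\bar\alpha L>0$ and $(1-\bar\alpha)\|f\|+c>0$.

In [6], those three statements are proved one after another. They rest on Propositions 3.4, 3.11 and 3.13 and Corollary 3.14 of that paper, and on Propositions VI.1 and VI.3 of [5]. Lemma 3.1 and Theorem 3.2 replace all nine. The sampling argument that [5] needs for the noiseless case now handles the noise as well. No Kraus operators, individual outcome probabilities or comparisons between networks are required.

### 3.3. Noise cancellation and noise-aware parameters

The parameters in [6] are chosen without knowledge of the noise. Part (i) below recovers this feature, together with the cancellation result [6, Theorem 3.16]. Part (ii) extends [6, Corollary 3.26] from powers of two, where $c=0$, to every $n$.

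**Corollary 3.4.** *Let $R>0$, $f\in\mathcal F_R$ and $n\in\mathbb N$.*

*(i) There is $\theta\in\Theta$ with $\|f-f^R_{n,\theta}\|\le L/\sqrt n$. This $\theta$ satisfies (3.3) for all depolarising noises and all $p$ simultaneously. If $\bar\alpha>0$, then $(\overline f^R_{n,\theta}-c)/\bar\alpha=f^R_{n,\theta}$.*

*(ii) Under depolarising noise with $L+c\le\bar\alpha R$, there is $\theta\in\Theta$ with $\|f-\overline f^R_{n,\theta}\|\le(L+c)/\sqrt n$.*

*Proof.* (i) Take $\theta$ from Theorem 3.2 with $\lambda_V=\lambda_U=p=0$. For any noise level, (3.1) gives $\overline f^R_{n,\theta}=\bar\alpha f^R_{n,\theta}+c$, which proves the last claim. It also gives

$$
f-\overline f^R_{n,\theta}=\bar\alpha\big(f-f^R_{n,\theta}\big)+(1-\bar\alpha)f-c,
$$

and taking norms yields (3.3).

(ii) Let $M:=L+c$. If $M=0$, take every $\gamma_k=\pi/2$. Otherwise, draw $(a_k,b_k)$ as in Theorem 3.2 and replace each pair independently by $(0,\pi)$ with probability $c/M$. Then $\mathbb E[M\cos\varphi_k(x)]=f(x)-c$. With $\gamma_k:=\arccos\big(M/(\bar\alpha R)\big)$, the output (3.1) has mean $f(x)$ and variance at most $M^2/n$. Integrate against $\mu$ as before. ∎

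### 3.4. General noise channels

The fidelity of two states is $F[\rho,\sigma]:=\operatorname{Tr}[(\rho^{1/2}\sigma\rho^{1/2})^{1/2}]$. For $\rho=|\psi\rangle\langle\psi|$ we have $\rho^{1/2}\widetilde\rho\rho^{1/2}=\langle\psi|\widetilde\rho|\psi\rangle\rho$. Hence the fidelity $F(\theta,x)$ of the noiseless and noisy final states satisfies

$$
F(\theta,x)^2=\langle\psi|\widetilde\rho|\psi\rangle=\sum_jw_j|\langle\psi|\phi_j\rangle|^2 \tag{3.4}
$$

for every decomposition $\widetilde\rho=\sum_jw_j|\phi_j\rangle\langle\phi_j|$ as a mixture of pure states. The next statement is [6, Theorem 3.7].

**Theorem 3.5** (General CPTP noise). *The parameter $\theta$ of Corollary 3.4(i) satisfies, for all channels $\Psi_V$ and $\Psi_U$,*

$$
\big\|f-\widetilde f^R_{n,\theta}\big\|\le\frac L{\sqrt n}+2R\left(\int_{\mathbb R^d}\big(1-F(\theta,x)^2\big)\,\mu(dx)\right)^{1/2}.
$$

*Proof.* Fix $x$ and take a spectral decomposition of $\widetilde\rho$, with phases chosen so that $r_j:=\langle\psi|\phi_j\rangle$ is real. Since $O_0$ is diagonal with entries $\pm1$,

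$$
\big|\langle\phi_j|O_0|\phi_j\rangle-\langle\psi|O_0|\psi\rangle\big|
=\big|\operatorname{Re}\langle\phi_j-\psi|O_0|\phi_j+\psi\rangle\big|
\le|\phi_j-\psi|\,|\phi_j+\psi|=2\sqrt{1-r_j^2}.
$$

By Lemma 3.1, convexity of the square and (3.4),

$$
\big|\widetilde f^R_{n,\theta}(x)-f^R_{n,\theta}(x)\big|^2\le4R^2\sum_jw_j(1-r_j^2)=4R^2\big(1-F(\theta,x)^2\big).
$$

Integrate, take square roots and add $\|f-f^R_{n,\theta}\|\le L/\sqrt n$. ∎

The sum-and-difference estimate is standard for vector states; see, for example, [8]. It replaces the appeal in [6] to the trace distance and the Fuchs–van de Graaf inequality [3].

### 3.5. Readout error on the control qubits

Suppose now that all $\mathfrak n$ measured bits are flipped independently with probability $p$. Let $s_k$ be the probability that the control value $k$ is recorded as a value below $n$, and put $s:=\frac1n\sum_{k<n}s_k$. The $s_k$ can differ: for $n=3$, we have $s_0=1-p^2$ and $s_1=s_2=1-p(1-p)$. The output then need not be an affine function of the noiseless output. The proof of Theorem 3.2 still applies, because it uses only a mean and a variance.

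**Proposition 3.6.** *For this readout model, depolarising noise and $f\in\mathcal F_R$, there is $\theta\in\Theta$ with*

$$
\big\|f-\overline f^R_{n,\theta}\big\|^2\le\frac{\bar\alpha^2L^2}{n}+\big\|(1-\bar\alpha s)f-c'\big\|^2,
\qquad c':=c+\alpha R(1-s).
$$

*Proof.* The control flips are independent of the target flips, so the first claim of Lemma 3.1 holds with $S:=\sum_{k<N/4}s_k|k\rangle\langle k|$. The flips preserve the uniform distribution on control values, so $\operatorname{Tr}S=n$. The second part of that proof now gives

$$
\overline f^R_{n,\theta}(x)=c'+\frac{\bar\alpha R}{n}\sum_{k<n}s_k\cos\gamma_k\cos\varphi_k(x).
$$

For the random parameters of Theorem 3.2, this has mean $c'+\bar\alpha sf(x)$. Since $0\le s_k\le1$, its variance is at most $\bar\alpha^2L^2/n$. Integrate against $\mu$ as before. ∎

## 4. Conclusion and outlook

With parameters sampled from the Fourier transform of the target, the noisy network is a biased Monte Carlo estimator. Its variance gives the rate $n^{-1/2}$, and its bias accounts for all the noise terms in the main theorem of [6].

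The argument needs the output to be a sum of bounded terms, each depending on the parameters of one block. Noise that mixes different blocks coherently need not have this property, and for it we obtain only the fidelity bound of Theorem 3.5. A bias–variance bound for such channels would be a natural next step.
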